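# A one-projection proof of robust linear semi-infinite programming duality

Claude

*Autonomous unpublished manuscript*

**Abstract** Goberna, Jeyakumar, Li and López showed that an uncertain linear semi-infinite program with nonempty robust feasible set satisfies robust duality for every linear objective exactly when its robust moment cone is closed and convex. In this paper, we give a short proof of this theorem from first principles. We project the pair formed by the cost vector and the finite optimal value onto the cone. The squared length of the residual turns out to be a lower bound for the optimality gap of every feasible point, and so it is zero. The proof uses no conjugate calculus, no Farkas or duality theorem, and no distinction between vertical and non-vertical hyperplanes. We also recover robust duality under convexity, compactness, semicontinuity and Slater assumptions, as well as the characterizations of the robust Farkas lemmas.

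**Keywords** Robust optimization · Linear semi-infinite programming · Robust duality · Moment cone · Nearest point

**Mathematics Subject Classification** 90C34 · 90C05 · 90C46

## 1 Introduction

Robust duality compares the worst-case value of an uncertain program with the best-case value of its dual. The principle that these values agree is due to Beck and Ben-Tal [2]. Goberna, Jeyakumar, Li and López [7] characterized its validity for linear programs with arbitrarily many constraints. Their characterization is the subject of this paper.

To fix the setting, let $T$ be an arbitrary index set and let $\mathcal U_t\subset\mathbb R^{n+1}$, $t\in T$, be nonempty uncertainty sets. We write $u=(a_t,b_t)_{t\in T}\in\mathcal U$, and call $u$ a *selection*, when $(a_t,b_t)\in\mathcal U_t$ for every $t$. For a cost vector $c\in\mathbb R^n$, the *robust counterpart* is

$$
(RSP)\qquad \inf_{x\in F}\ \langle c,x\rangle,\qquad F:=\{x\in\mathbb R^n:\langle a,x\rangle\ge b\ \ \forall (a,b)\in\mathcal U_t,\ \forall t\in T\}.
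$$

As in [7], $F\neq\emptyset$ is a standing assumption. The *optimistic counterpart* of the Lagrangian dual is

$$
(ODP)\qquad \sup_{u\in\mathcal U,\ \lambda\in\mathbb R_+^{(T)}}\Big\{\sum_{t\in T}\lambda_tb_t:\ \sum_{t\in T}\lambda_ta_t=c\Big\},
$$

where $\mathbb R_+^{(T)}$ consists of the finitely supported nonnegative families and $\sup\emptyset=-\infty$. *Robust duality*, written $\inf(RSP)=\max(ODP)$, means that the two values agree and that the dual value is attained when it is finite. The *robust moment cone* is

$$
M:=\Big\{\sum_{t\in T}\lambda_t(a_t,b_t)+\mu(0_n,-1):\ u\in\mathcal U,\ \lambda\in\mathbb R_+^{(T)},\ \mu\ge0\Big\}.
$$

The main result of [7], contained in its Theorems 1 and 2, is that robust duality holds for every $c$ if and only if $M$ is closed and convex.

The proofs known to us follow two routes. The first uses conjugate calculus to identify the epigraph of the support function of $F$ with $-\operatorname{cl}\operatorname{co}M$. It is taken in [7], and in the extension to locally convex spaces by Dinh, Long and Yao [5, Proposition 2.1 and Theorem 2.1].

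The second route, also given in [7], passes through the Haar dual of $(RSP)$ and the classical duality theorem of linear semi-infinite programming [3,6,9], [8, Chapter 8]. That theorem rests on the nonhomogeneous Farkas lemma [8, Theorem 3.1]. The lemma is usually proved by separation, with one argument for a non-vertical hyperplane and another for a vertical one. A proof by Fourier–Motzkin elimination appears in [1].

Our contributions are as follows. Firstly, we prove the main result of [7] under its original hypotheses without quoting any of these theorems. Sufficiency takes one nearest point and one chain of inequalities, and necessity follows from the definitions.

Secondly, we give a short derivation of the Slater-type criterion [7, Corollary 1]. It avoids [7, Proposition 2], which we show by example to need an additional hypothesis.

Thirdly, we obtain both characterizations of the robust Farkas lemma in [7] from the same computation.

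Nearest points are a standard tool for the homogeneous Farkas lemma; see Dax [4] and Kager [10]. Our derivation of (3) below is that standard step, with the same test directions as in [10]. Combining a possibly vertical hyperplane with a non-vertical one is also classical, as in the proof of [11, Theorem 12.1]. What we add is the way the argument ends: the residual at the optimal value is combined with *every* feasible point, which yields zero duality gap and dual attainment together. We are not aware of an earlier proof that ends in this way.

Section 2 contains the complete proof of the main result and is independent of the later sections. Section 3 treats the Slater-type criterion, Section 4 treats the Farkas lemmas, and Section 5 concludes.

## 2 Robust duality

We use the Euclidean inner product and norm. Put

$$
G:=\{(0_n,-1)\}\cup\bigcup_{t\in T}\mathcal U_t,\qquad V:=\{(c,r)\in\mathbb R^{n+1}:\langle c,x\rangle\ge r\ \ \forall x\in F\}.
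$$

The set $M$ is stable under multiplication by nonnegative scalars. It contains $G$, because each element of any $\mathcal U_t$ is part of a selection. The definition of $M$ says that

$$
(c,r)\in M\iff (ODP)\text{ has a feasible solution of value at least }r. \tag{1}
$$

Nonnegative combinations of inequalities valid on $F$ are valid on $F$, and so

$$
M\subset V. \tag{2}
$$

Together, (1) and (2) give weak duality, $\sup(ODP)\le\inf(RSP)$. In particular, robust duality is automatic when $\inf(RSP)=-\infty$.

**Theorem 1** ([7, Theorem 1]) *Let $F\ne\emptyset$, let $M$ be closed and convex, and let $\alpha:=\inf(RSP)>-\infty$. Then $\alpha=\max(ODP)$.*

*Proof* By (1) and weak duality, it suffices to show that $(c,\alpha)\in M$. Since $M$ is nonempty and closed, it has a point $p$ nearest to $(c,\alpha)$. Write

$$
w:=p-(c,\alpha)=(y,-s)\in\mathbb R^n\times\mathbb R.
$$

Let $q\in G$ or $q=-p$. As $M$ is a convex cone, $p+\varepsilon q\in M$ for $0<\varepsilon\le1$. Hence $\|w+\varepsilon q\|^2\ge\|w\|^2$, and letting $\varepsilon\downarrow0$ in $2\langle w,q\rangle+\varepsilon\|q\|^2\ge0$ gives $\langle w,q\rangle\ge0$. For $q=(0_n,-1)$, $q=(a,b)\in\mathcal U_t$ and $q=-p=-(c,\alpha)-w$, this reads, respectively,

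$$
s\ge0,\qquad \langle a,y\rangle\ge sb,\qquad \langle c,y\rangle\le s\alpha-\|w\|^2. \tag{3}
$$

Take any $x\in F$. Adding $\langle a,x\rangle\ge b$ to the second inequality shows that $(x+y)/(1+s)\in F$. Therefore

$$
(1+s)\alpha\ \le\ \langle c,x+y\rangle\ \le\ \langle c,x\rangle+s\alpha-\|w\|^2, \tag{4}
$$

that is, $\|w\|^2\le\langle c,x\rangle-\alpha$. The infimum of the right-hand side over $x\in F$ is $0$. So $w=0$ and $(c,\alpha)=p\in M$. □

**Theorem 2** ([7, Theorem 2]) *Let $F\neq\emptyset$. Then the following are equivalent:*

(i) *$\inf(RSP)=\max(ODP)$ for every $c\in\mathbb R^n$;*

(ii) *$M$ is closed and convex.*

*Proof* [(ii) ⇒ (i)] This is Theorem 1 together with weak duality.

[(i) ⇒ (ii)] If $(c,r)\in V$, then $\inf(RSP)$ is finite and at least $r$, so $(c,r)\in M$ by (i) and (1). With (2), this gives $M=V$. By its definition, $V$ is an intersection of closed half-spaces. □

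It is useful to compare this proof with the shortest classical argument, obtained by removing the Haar dual from the second route and separating directly. There one supposes that $(c,\alpha)\notin M$ and produces a separating vector $(y,-s)$, usually from a nearest point. If $s>0$, one checks that $y/s$ is feasible with value below $\alpha$. If $s=0$, one checks that $y$ is a recession direction of $F$ and lets a feasible point tend to infinity along it.

The single estimate (4) replaces both branches and the argument by contradiction. This is the gain over direct separation. Compared with the proofs in [5,7], the auxiliary functions, the epigraph formulas and the intermediate dual problem are removed as well.

## 3 Convexity and closure of the moment cone

Let $K$ be the convex cone generated by $G$, called the *characteristic cone* in [7]. Clearly $G\subset M\subset K\subset V$.

We recall three conditions from [7]. The *convexity condition* requires that each uncertainty set have the form $\mathcal U_t=\{(a_t(z),b_t(z)):z\in Z_t\}$, with $Z_t$ a convex subset of a Euclidean space, $a_t(\cdot)$ affine and $b_t(\cdot)$ concave. The *Slater condition* requires a point $x_0$ with $\langle a,x_0\rangle>b$ for all $(a,b)\in\mathcal U_t$ and $t\in T$. For a metric space $T$, the mapping $t\mapsto\mathcal U_t$ is *upper semicontinuous* if, for each $t$ and $\varepsilon>0$, the set $\mathcal U_{t'}$ lies in the $\varepsilon$-neighbourhood of $\mathcal U_t$ for all $t'$ near $t$.

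**Corollary 1** (cf. [7, Corollary 1]) *Assume that:*

(i) *$T$ is a compact metric space;*

(ii) *$t\mapsto\mathcal U_t$ is compact-valued and upper semicontinuous;*

(iii) *the Slater condition holds.*

*Then $K$ is closed. If the convexity condition also holds, then $M=K$, and robust duality holds for every $c$.*

*Proof* Consider points $g_k\in\mathcal U_{t_k}$. Along a subsequence, $t_k\to t$, and so $\operatorname{dist}(g_k,\mathcal U_t)\to0$. A further subsequence of $(g_k)$ then converges to a point of the compact set $\mathcal U_t$. Thus $G$ is compact. The convex hull of a compact subset of $\mathbb R^{n+1}$ is compact [11, Theorem 17.2], so $\operatorname{co}G$ is compact.

The linear function $(a,b)\mapsto\langle a,x_0\rangle-b$ is positive on $G$, and hence on $\operatorname{co}G$. Thus $\operatorname{co}G$ is at positive distance from the origin. Suppose that $\rho_kh_k\to v$ with $\rho_k\ge0$ and $h_k\in\operatorname{co}G$. Then $(\rho_k)$ is bounded, and passing to a subsequence gives $v\in\mathbb R_+\operatorname{co}G=K$. So $K$ is closed.

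Under the convexity condition, we average as in [7, Proposition 1]. Given finitely many $\lambda_i>0$ and $z_i\in Z_t$, put $\lambda=\sum_i\lambda_i$ and $z=\lambda^{-1}\sum_i\lambda_iz_i\in Z_t$. Then

$$
\sum_i\lambda_i\big(a_t(z_i),b_t(z_i)\big)=\lambda\big(a_t(z),b_t(z)\big)+\mu(0_n,-1)\quad\text{for some }\mu\ge0.
$$

Every element of $K$ can therefore be written using at most one point of each $\mathcal U_t$, which means that $K=M$. Theorem 2 completes the proof. □

Proposition 2 of [7] asserts that $M$ itself is closed under (i)–(iii), with uniform upper semicontinuity but without the convexity condition. The next example shows why we have worked with $K$ instead.

*Example 1* Let $n=2$, $T=[0,1]$ and

$$
\mathcal U_t=\{(1,0,-1-t),\ (0,1,-1-t)\}.
$$

This mapping is compact-valued and uniformly upper semicontinuous, and $0_2$ is a Slater point. For $t>0$, the two indices $0$ and $t$ give $(1,1,-2-t)\in M$.

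Suppose that the limit $(1,1,-2)$ belonged to $M$. The first two coordinates would give $\sum_t\lambda_t=2$, and the third would then give $\sum_tt\lambda_t+\mu=0$. So $\lambda$ would be supported at $t=0$, and $2a_0=(1,1)$. This is impossible, and hence $M$ is not closed.

The obstruction is that distinct indices can merge in the limit while carrying different data. As shown above, Theorems 1 and 2 and Corollary 1 of [7] are unaffected.

## 4 Robust semi-infinite Farkas lemmas

The condition $(c,r)\in V$ says that $\langle c,x\rangle\ge r$ is a consequence of the robust constraints. Membership in $M$ certifies this by multipliers on a single selection. Membership in $K$ certifies it by multipliers on finitely many arbitrary points of the uncertainty sets. The cases $N=M$ and $N=K$ below are thus Corollaries 3 and 4 of [7].

**Corollary 2** *Let $F\ne\emptyset$ and let $N$ be either $M$ or $K$. Then the following are equivalent:*

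(i) *for every $(c,r)\in\mathbb R^{n+1}$, the inequality $\langle c,x\rangle\ge r$ holds on $F$ if and only if $(c,r)\in N$;*

(ii) *$N$ is closed and convex.*

*Proof* Statement (i) says that $N=V$, which implies (ii).

Conversely, assume (ii) and let $(c,r)\in V$. Then $\alpha:=\inf_{x\in F}\langle c,x\rangle$ is finite and $\alpha\ge r$. The projection argument in Theorem 1 used only that $M$ is a closed convex cone containing $G$. It therefore applies to $N$ and gives $(c,\alpha)\in N$. Consequently,

$$
(c,r)=(c,\alpha)+(\alpha-r)(0_n,-1)\in N.
$$

Since $N\subset V$ always holds, $N=V$. □

In particular, assumptions (i)–(iii) of Corollary 1 imply $K=V$, which recovers [7, Theorem 3].

## 5 Conclusion

For a nonempty robust feasible set, the characterization of robust duality by Goberna, Jeyakumar, Li and López follows from the existence of a nearest point in a closed subset of $\mathbb R^{n+1}$ and elementary algebra. When the moment cone is closed and convex and the optimal value $\alpha$ is finite, the squared distance from $(c,\alpha)$ to the cone is at most the optimality gap of any feasible point. Hence $(c,\alpha)$ lies in the cone, and any representation of it supplies an optimal scenario together with optimal multipliers.
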